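\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EQ}{\widehat{\mathbb{E}}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Worst-case barriers to robust preconditioning\\ for optimal control under uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
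Deterministic elliptic optimal control problems admit solvers that are robust with respect to the mesh, the diffusion coefficient and the regularization parameter. We show that, in the worst case, this does not extend to robust control under uncertainty. We consider linear finite elements on uniform meshes of size $h$ in dimension $d=2,3$, with contrast, parameters and tolerance ranging between fixed powers of $h$. Three problems turn out to contain arbitrary dense linear systems: inverting the sum of the inverses of three high-contrast stiffness matrices, risk-neutral control with three high-contrast samples, and mean-variance control with two almost identical samples and a large variance penalty. For each of them, any algorithm that splits the domain into two halves between two processors, and exchanges $\bb$ bits in $\rr$ messages, satisfies $\rr(\bb+h^{1-d})\ge c\,h^{-d}/\log^2(1/h)$. An iterative method whose setup and steps communicate only interface-sized data therefore needs $h^{-1/2}$ iterations, up to logarithms. In two dimensions, a nearly linear-time solver would also solve polynomially conditioned dense systems in nearly quadratic time. The sample thresholds are sharp for the sum of inverses and for the mean-variance problem: with one sample fewer, polylogarithmically many interface exchanges suffice.
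\end{abstract}

\section{Introduction}

In a robust optimal control problem under uncertainty, one deterministic control has to serve all realizations of a random partial differential equation. A quadrature rule with $N$ nodes turns the optimality conditions into $N$ state and $N$ adjoint equations, coupled through the control.

For $N=1$, a diffusion equation and a distributed control, the resulting linear algebra is well understood. The preconditioners of \cite{PW,Zulehner} reduce the problem to scalar elliptic solves, uniformly in the regularization parameter $\beta$ and in the diffusion coefficient. On uniform meshes, these solves take nearly linear time, with only a logarithmic dependence on the contrast \cite{ST}.

For $N>1$, preconditioners that treat the samples in parallel were proposed in \cite{KR}. Nobile and Vanzan \cite{NV} analysed them and introduced two further preconditioners for small $\beta$. Both require the solution of a \emph{reduced system} containing $\sum_i\zeta_iA_i^{-1}$, where $A_i$ are the stiffness matrices and $\zeta_i$ the quadrature weights. Their mean-based solvers for this system deteriorate when the variance is large, and they single out its preconditioning as the remaining obstacle. Later contributions include a collective multigrid method \cite{CNV} and preconditioners for box constraints \cite{LOW}. The underlying question is whether the problem under uncertainty can be solved as robustly as the deterministic one, for the general continuous positive fields allowed in \cite{NV}.

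We show that it cannot. We work with $\mathbb P_1$ elements on uniform meshes of size $h$ of a square or a cube, and we let the contrast, the parameters and the tolerance range between fixed powers of $h$. We prove that an arbitrary dense, polynomially conditioned system of order about $h^{-1}/\log(1/h)$ can be written into the samples of each of the following problems (Theorem~\ref{thm:sim}):
\begin{itemize}
\item the reduced system with three two-phase samples of high contrast;
\item the control problem with the same samples, small $\beta$ and no variance penalty;
\item the control problem with a large variance penalty and two samples, one equal to $1$ and the other within $h$ of $1$.
\end{itemize}

This has two consequences. First, in two dimensions, a solver whose running time has exponent $s$ in the number of unknowns yields a dense solver with exponent $2s$ (Theorem~\ref{thm:time}). Second, and this is our main result, there is an unconditional barrier (Theorem~\ref{thm:main}). Let two processors each know the samples on one half of the domain. If they solve any of the three problems by exchanging $\bb$ bits in $\rr$ messages, then in the worst case
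\[
\rr\,(\bb+h^{1-d})\ \ge\ c\,\frac{h^{-d}}{\log^2(1/h)} .
\]
Local computation is free in this statement, and the algorithm may be nonlinear, adaptive and randomized. With polylogarithmically many messages, it is thus impossible to do substantially better than sending the whole problem to one processor. In contrast, the control problem with one sample and the reduced system with two samples need only $h^{1-d}$ bits, up to logarithms (Theorem~\ref{thm:upper}).

The closest earlier result is due to Kyng and Zhang \cite{KZ}, who reduced general linear systems to two-commodity Laplacian systems. A sum of three inverse Laplacians leads to a system of that type, and this suggested our three-sample construction. Their reduction builds a graph from the given matrix. Here the mesh is prescribed, the coefficients are scalar, and each row of the matrix must stay in its own part of the domain.

The communication bounds for stencil computations in \cite{SS} concern a fixed computation graph, and the bounds of \cite{DEM} concern algorithms restricted to matrix-vector products. Neither excludes a better preconditioner. Quadratic communication bounds for dense systems are known for exact solutions \cite{VWW} and, for approximate null vectors, when only one message is sent \cite{DKS}. We need approximate solutions and many messages, so we prove a suitable bound for a variant of the subspace problem of \cite{DKS}. Spherical Radon transforms were used for communication bounds in \cite{KlR,Gh}. Our argument rests on the Busemann--Straus--Grinberg inequality \cite{BS,Gr}.

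Sections~\ref{sec:not} and~\ref{sec:set} fix the notation, the problems and the model of computation. Section~\ref{sec:up} treats the cases in which a scalable solver exists. Section~\ref{sec:enc} contains the constructions, and Section~\ref{sec:low} derives the lower bounds.

\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_H^2:=v^\top Hv$. The pseudoinverse of $H$ is $H^\dagger$, the first coordinate vector is $e_1$, and $P_E$ is the orthogonal projection onto a subspace $E$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relative entropy of two probability measures, in natural logarithms, is $\KL(\PP\,\|\,\QQ)$.

Let $d\in\{2,3\}$ and let $n=1/h$ be even. It is convenient to dilate the unit square or cube to $D=(0,n)^d$. We divide $D$ into unit \emph{cells} and each cell into its $d!$ Kuhn simplices. Continuous piecewise linear functions vanishing on $\partial D$ are identified with their vectors of $N_h=(n-1)^d$ nodal values. The stiffness matrix $A$ of a coefficient $\kappa$ satisfies
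\begin{equation}\label{eq:edges}
v^\top Av=\sum_T\frac{\bar\kappa_T}{d!}\sum_{e\subset T}(\nabla_ev)^2 .
\end{equation}
Here $\bar\kappa_T$ is the mean of $\kappa$ on the simplex $T$, the inner sum runs over the $d$ axis-parallel edges of $T$, and $\nabla_ev$ is the increment of $v$ along $e$. Every edge of a cell belongs to one of its simplices. The mass matrix $M$ and the stiffness matrix $K$ of $\kappa=1$ obey
\begin{equation}\label{eq:MK}
\tfrac15I\le M\le I,\qquad n^{-2}I\le K\le 4dI .
\end{equation}

\section{Problem setting}\label{sec:set}

\subsection{The discrete problems}

Let $\kappa_1,\dots,\kappa_N$ be positive samples with stiffness matrices $A_1,\dots,A_N$, and let $\EQ$ be the average over the samples with equal weights. Given $f,y_d\in\R^{N_h}$, $\beta>0$ and $\gamma\ge0$, the mean-variance \emph{control problem} of \cite{NV} is
\begin{equation}\label{eq:OC}
\min_u\ \frac12\EQ\,|y_i-y_d|_M^2+\frac\gamma2\EQ\,|y_i-\EQ y_i|_M^2+\frac\beta2|u|_M^2,
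\qquad A_iy_i=M(u+f).
\end{equation}
On the unit domain, this corresponds to the regularization parameter $\beta h^4$. Given $g\in\R^{N_h}$ and $\tau\ge0$, the \emph{reduced system} is
\begin{equation}\label{eq:RS}
\bigl(\tau M^{-1}+\EQ A_i^{-1}\bigr)\lambda=g .
\end{equation}
In \cite{NV} it occurs with $\tau=\sqrt\beta$ in the matching preconditioner, and with $\tau=0$ in the operator preconditioner.

Let $\Lambda\ge n$. An instance is \emph{$\Lambda$-admissible} if the samples and $\beta$ take values in $[\Lambda^{-1},\Lambda]$, if $\tau$ is zero or lies in this interval, and if $\gamma,|f|,|y_d|,|g|\le\Lambda$. To \emph{solve} it means to find $u$, respectively $\lambda$, with Euclidean error at most $1/\Lambda$. All relevant condition numbers are bounded by powers of $\Lambda$, so a change of norm only replaces $\Lambda$ by one of its powers.

Our lower bounds hold for each of the following families separately. The samples are constant on each cell, and $\chi>1$ is the contrast.
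\begin{itemize}
\item[(F1)] Problem \eqref{eq:RS} with $N=3$ and $\kappa_i\in\{1,\chi\}$, for either of the choices $\tau=0$ and $\tau=1/\chi$.
\item[(F2)] Problem \eqref{eq:OC} with $N=3$, $\kappa_i\in\{1,\chi\}$, $\gamma=0$ and $\beta=1/\chi$.
\item[(F3)] Problem \eqref{eq:OC} with $N=2$, $|\kappa_1-1|\le1/n$, $\kappa_2=1$, $f=0$, any prescribed $\beta\in[n^{-4},n^4]$, and $\gamma\ge0$ free.
\end{itemize}

\begin{remark}
By \eqref{eq:edges}, the matrices do not change if $\kappa$ is replaced on each simplex by $1+(\bar\kappa_T-1)b_T$, where $b_T$ is the polynomial bubble of mean one. For large $n$, all three families therefore come from continuous positive fields, as assumed in \cite{NV}. In {\rm(F3)} these fields are even Lipschitz on the unit domain, uniformly in $h$.
\end{remark}

\subsection{Distributed solvers}

The hyperplane $x_2=n/2$ cuts $D$ into $D^-$ and $D^+$. Processor $\pm$ knows the samples on $D^\pm$, the data at the nodes of $\overline{D^\pm}$, and all scalar parameters. The processors share a source of randomness and may perform arbitrary local computations. Each must return the solution at its own nodes, the interface being assigned to processor $-$.

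They communicate by a protocol in the usual sense: the shared randomness and the bits sent so far determine who sends next and when to stop. A \emph{message} is a maximal run of bits from one processor. An \emph{$(\rr,\bb)$-solver} for a family uses at most $\rr$ messages, where $\rr\ge1$, and at most $\bb$ bits in total. It must solve each $\Lambda$-admissible instance of the family with probability at least $2/3$. Communication spent on setting up a preconditioner is counted.

We call a solver \emph{scalable} if $\rr$ and $\bb/n^{d-1}$ are bounded by a fixed power of $\log\Lambda$. A parameter-robust geometric multigrid or domain decomposition method is designed to achieve at least this.

\section{Scalable solvers for one and two samples}\label{sec:up}

We first record what known tools give. A \emph{grounded Laplacian} is a symmetric matrix whose quadratic form is a nonnegative combination of terms $(v_a-v_{a'})^2$ and $v_a^2$. By \eqref{eq:edges}, the matrices $A_i$ are of this type.

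\begin{theorem}[Upper bounds]\label{thm:upper}
Problem \eqref{eq:OC} with $N=1$ and problem \eqref{eq:RS} with $N\le2$ have deterministic solvers with $\rr=O(\log^2\Lambda)$ and $\bb=O(n^{d-1}\log^3\Lambda)$. For every fixed $N$, both problems have solvers with $\rr=2$ and $\bb=O(n^d\log\Lambda)$.
\end{theorem}

\begin{proof}
For the second claim, one processor sends its input with $O(\log\Lambda)$ bits per simplex average and nodal value. The other returns half of the solution.

For the first claim, consider a matrix $S=S^-+S^+$ with spectrum in $[\Lambda^{-C},\Lambda^C]$, where $S^\pm$ is a grounded Laplacian known to processor $\pm$ and the two terms share $O(n^{d-1})$ unknowns. The Schur complements $\Sigma^\pm$ on the shared unknowns are again grounded Laplacians. By spectral sparsification \cite{BSS}, there is a grounded Laplacian $\widetilde\Sigma^+$ with $O(n^{d-1})$ terms and $\Sigma^+\le\widetilde\Sigma^+\le2\Sigma^+$. Processor $+$ rounds its weights upwards to $O(\log\Lambda)$ bits and sends them. Using this matrix in place of $\Sigma^+$ in the block factorization of $S$ gives a preconditioner $\widetilde S$ with $S\le\widetilde S\le3S$. Applying $\widetilde S^{-1}$ costs two interface-sized messages. Any finite element matrix spectrally equivalent to $S$ can therefore be inverted to accuracy $\Lambda^{-C}$ by $O(\log\Lambda)$ Richardson steps. This covers $M$, $A_1+A_2$ and $F:=A_1+\beta^{-1/2}M$.

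For $N=1$, problem \eqref{eq:OC} is equivalent to
\[
(A_1M^{-1}A_1+\beta^{-1}M)\,\beta u=A_1y_d-Mf .
\]
The matrix lies between $\frac12FM^{-1}F$ and $FM^{-1}F$ \cite{PW}, so $O(\log\Lambda)$ outer Richardson steps suffice.

For \eqref{eq:RS} we may assume $N=2$, repeating the sample if necessary. If $\tau=0$, then $\lambda=2A_1(A_1+A_2)^{-1}A_2g$. If $\tau>0$, then $\lambda=A_1v_1$, where $(v_1,v_2)$ minimizes
\[
\tfrac12|v_1|_{A_1}^2+\tfrac12|v_2|_{A_2}^2+\tau^{-1}\bigl|g-\tfrac12(v_1+v_2)\bigr|_M^2 .
\]
When $M$ is replaced by $I$, the Hessian in the variables $(v_1,-v_2)$ is a grounded Laplacian, so the previous argument applies.

Each iteration above is a contraction in a norm equivalent to $|\cdot|$ within a power of $\Lambda$. Hence $O(\log\Lambda)$ bits per transmitted number are enough.
\end{proof}

The change of sign in the last case has no counterpart for three summands. The next section shows that this is a real obstruction.

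\section{Encoding dense matrices in the samples}\label{sec:enc}

Fix $\Theta\ge n^4$ and $0<\eta\le1/2$. In this section, $a\lesssim b$ means $a\le\Theta^Cb$ with an absolute constant $C$. In particular, \emph{$C$ does not depend on $\eta$}.

We describe planar patterns of cells $Q(s,t):=[s,s+1]\times[t,t+1]$ in local coordinates. For $d=2$ we use $J=1$ pattern. For $d=3$ we use $J=n/2-1$ patterns, the $j$th being extruded to the layer $2j-1\le x_3\le2j$. Nodal values that we prescribe are then the same on both faces of the layer, and individual values that we read are taken from the lower face. Different patterns share no node.

\begin{assumption}\label{ass}
We have $n\ge12\ell+40$ and $B_1,\dots,B_J\in\{0,1\}^{\ell\times\ell}$. For each $j$ there is a vector $x_j^*$ with $|x_j^*|\le2\Theta$ and $|B_jx_j^*-e_1|\le\eta^2$.
\end{assumption}

We say that an instance \emph{encodes} these matrices if an affine map, independent of $B_1,\dots,B_J$ and with linear part of norm $\lesssim1$, sends its exact solution to pairs $(x_j,\mu_j)\in\R^\ell\times\R$ such that
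\begin{equation}\label{eq:enc}
|B_jx_j-\mu_je_1|\lesssim\eta,\qquad|\mu_j|\gtrsim1,\qquad j=1,\dots,J.
\end{equation}
The instances below are defined for all binary matrices. The vectors $x_j^*$ enter only their analysis. We drop the index $j$ when describing a single pattern.

\subsection{Three samples with high contrast}

Set $\chi=\eta^{-2}$. We let $\kappa_i=\chi$ on the cells of \emph{colour} $i$ and $\kappa_i=1$ elsewhere. A cell may have several colours.
\begin{itemize}
\item Colour 1: the vertical strips $Q(2k,t)$, for $0\le k\le\ell$ and $2\le t\le2\ell$.
\item Colour 2: for $1\le a\le\ell$, the cell $Q(0,2a)$ and the cells $Q(2k-1,2a)$ with $B_{ak}=1$.
\item Colour 3: the cells $Q(s,2a)$, $0\le s\le2\ell$, $1\le a\le\ell$, that do not have colour 2, together with the frame $Q(-1,t)$, $Q(2\ell+1,t)$, $Q(t,0)$, for $0\le t\le2\ell$.
\end{itemize}
Thus $\kappa_1$ is a laminate independent of $B$, $\kappa_2$ is a picture of $B$, and $\kappa_3$ fills in the rest of each row. The unknowns will be the jumps between neighbouring strips,
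\[
(Xv)_k:=v(2k,2)-v(2k-1,2),\qquad k=1,\dots,\ell .
\]
Let $G\in\R^{N_h}$ equal $1$ at the nodes $(s,t)$ with $1\le s\le2\ell+1$, $t\in\{2,3\}$ of every pattern, and $0$ at all other nodes.

\begin{lemma}\label{lem:three}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(i)] There are $v_1^*,v_2^*,v_3^*$ with $v_1^*+v_2^*+v_3^*=G$ and $|A_iv_i^*|\lesssim1$.
\item[(ii)] For all $v_1,v_2,v_3\in\R^{N_h}$ and all $j$,
\[
|B_jX_jv_1-e_1|\lesssim\delta:=\eta\sum_{i=1}^3|v_i|_{A_i}+|v_1+v_2+v_3-G| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $x=x^*$. At a node $(s,t)$ with $1\le s\le2\ell+1$ and $2\le t\le2\ell+1$, put $k=\lfloor s/2\rfloor$, $a=\lfloor t/2\rfloor$ and
\[
v_1^*=\sum_{k'=1}^kx_{k'},\qquad
v_2^*=-\sum_{k'=1}^k(1-B_{ak'})x_{k'},\qquad
v_3^*=(e_1)_a-\sum_{k'=1}^kB_{ak'}x_{k'} .
\]
Do this in every pattern and set all other values to zero. The three vectors sum to $G$ and have norm $\lesssim1$. Each $v_i^*$ is constant on every cell of colour $i$, except for $v_3^*$ on the cells $Q(2\ell+1,t)$. There its nodal values are zero or entries of $e_1-Bx$, hence at most $\eta^2=1/\chi$ in modulus. Since $A_i$ is $K$ plus $\chi-1$ times the stiffness matrix of the cells of colour $i$, we obtain $|A_iv_i^*|\lesssim1$.

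(ii) By \eqref{eq:edges}, $|\nabla_ev_i|\le\sqrt6\,\delta$ on every edge of a cell of colour $i$. Fix $a$. The increments of $v_3$ around the rectangle $[0,2\ell+1]\times[0,2a]$ sum to zero. Every edge of this loop belongs to a cell of colour 3, except for the lower edges of the cells $Q(s,2a)$ of colour 2. On such an edge, oriented to the right,
\[
\nabla_ev_3=\nabla_eG-\nabla_ev_1+O(\delta).
\]
For $s=0$ the cell also has colour 1, so this increment is $(e_1)_a+O(\delta)$. For $s=2k-1$ we have $\nabla_eG=0$. The vertical lines through the two endpoints run along strips of colour 1, and therefore $\nabla_ev_1=(Xv_1)_k+O(\ell\delta)$. Summing over the loop gives $(e_1)_a-(BXv_1)_a=O(\ell^2\delta)$.
\end{proof}

\begin{proposition}\label{prop:three}
Under Assumption~\ref{ass}, the matrices $B_j$ are encoded by \eqref{eq:RS} with $g=G/3$ and any $0\le\tau\le\eta^2$. They are also encoded by \eqref{eq:OC} with $\gamma=0$, $\beta=\eta^2$, $y_d=0$ and $f=-G/(3\beta)$.
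\end{proposition}

\begin{proof}
We use $A_i\ge K\ge n^{-2}I$ throughout, and we take $\mu_j=1$.

For \eqref{eq:RS}, let $v_i=A_i^{-1}\lambda$, so that $\sum_iv_i=G-3\tau M^{-1}\lambda$. Multiplying by $\lambda$ and using Lemma~\ref{lem:three}(i),
\[
\sum_i|v_i|_{A_i}^2+3\tau|\lambda|_{M^{-1}}^2=G^\top\lambda=\sum_i(A_iv_i^*)^\top v_i\lesssim\Bigl(\sum_i|v_i|_{A_i}^2\Bigr)^{1/2}.
\]
Both terms on the left are thus $\lesssim1$, and $|\sum_iv_i-G|\lesssim\sqrt\tau\le\eta$. Lemma~\ref{lem:three}(ii) gives \eqref{eq:enc} for $x_j=X_jA_1^{-1}\lambda$.

For \eqref{eq:OC}, let $w=u+f$ and let $v_i=-A_i^{-1}My_i$ be the adjoint states. The optimality condition is $\sum_iv_i=3\beta u=G+3\beta w$. Multiplying by $Mw=A_iy_i$ yields
\[
\sum_i|y_i|_M^2+3\beta|w|_M^2=-\sum_i(A_iv_i^*)^\top y_i\lesssim\Bigl(\sum_i|y_i|_M^2\Bigr)^{1/2}.
\]
Again both terms on the left are $\lesssim1$. Hence $|v_i|_{A_i}=|My_i|_{A_i^{-1}}\lesssim1$ and $|\sum_iv_i-G|\lesssim\sqrt\beta=\eta$. This gives \eqref{eq:enc} for $x_j=-X_j(A_1^{-1}M)^2(u+f)$. Neither map depends on the $B_j$, because $A_1$ and $G$ do not.
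\end{proof}

\subsection{Two samples with a variance penalty}

A large variance penalty forces the two states to agree, and so drives them towards the kernel of $A_1-A_2$. This difference is the stiffness matrix of a sign-changing coefficient, and we design its kernel. Set $L=\ell+2$ and
\[
\widehat B:=\begin{pmatrix}B&-e_1&0\\0&0&0\\0&0&0\end{pmatrix}+2\cdot\mathbf 1\mathbf 1^\top\in\{1,2,3\}^{L\times L}.
\]
Subtracting the last row from the others shows that, for $z=(x,\mu,\mu')$,
\begin{equation}\label{eq:hom}
|Bx-\mu e_1|\lesssim|\widehat Bz| .
\end{equation}
The vector $z^*:=(x^*,1,-1-\sum_kx_k^*)$ satisfies $\widehat Bz^*=(Bx^*-e_1,0,0)$.

Associate with each point $(s,t)\in\mathbb Z^2$ the cell $Q(2s,2t)$, and with each lattice edge the cell between those of its endpoints. A lattice path then becomes a \emph{wire} of cells, and disjoint paths give wires without common nodes. We use the boundary of $[1,3L+3]^2$ and the pairwise disjoint paths
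\begin{align*}
H_{ak}&:=(3k,3a)+\{(1,1),(2,1),(2,0),(3,0)\},&&1\le a\le L,\quad0\le k\le L,\\
V_{ak}&:=(3k,3a)+\{(0,1),(0,2),(1,2),(1,3)\},&&0\le a\le L,\quad1\le k\le L.
\end{align*}
The connected components of the union of these wires are called \emph{conductors}. The wires $H_{a0},H_{aL},V_{0k},V_{Lk}$ meet the boundary wire and form with it one conductor, the \emph{ground}. Every other wire is a conductor of its own.

For $1\le a,k\le L$, consider the unit lattice square with lower left corner $(3k,3a)$. Counterclockwise from that corner, its vertices lie on $H_{a,k-1}$, $V_{a-1,k}$, $H_{ak}$, $V_{ak}$. Define $\psi=\eta/\widehat B_{ak}$ on the cells of its two vertical sides and $\psi=-\eta/\widehat B_{ak}$ on the cells of its two horizontal sides. Let $\psi=1$ on all wires and $\psi=0$ elsewhere. The samples are
\[
\kappa_1=1+\psi/n,\qquad\kappa_2=1 .
\]

Write the stiffness matrix of $\psi$ as $S=S_0+\eta S_1$, where $S_0$ comes from the wires. Both terms involve only wire nodes and do not couple different patterns. Let the columns of $\Phi$ be the nodal indicator vectors of the conductors. On the wire nodes, $\ker S_0$ is the range of $\Phi$. Moreover $\|S_0^\dagger\|\lesssim1$, because each conductor is a connected graph with at most $n^d$ nodes and edge weights at least $1/6$.

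For a vector $\xi$ of values on the conductors, put
\[
c_{ak}(\xi):=\frac{\xi(H_{ak})-\xi(H_{a,k-1})}{\widehat B_{ak}},\qquad\widehat S:=\Phi^\top S_1\Phi .
\]
The function $\Phi\xi$ is constant on two opposite faces of each cell that contributes to $S_1$, and hence affine on that cell. The identity
\[
(p_1-p_4)^2+(p_2-p_3)^2-(p_1-p_2)^2-(p_4-p_3)^2=2(p_3-p_1)(p_4-p_2),
\]
applied to the four vertices of each square, gives
\begin{equation}\label{eq:form}
\xi^\top\widehat S\xi=2\sum_{a,k=1}^Lc_{ak}(\xi)\bigl(\xi(V_{ak})-\xi(V_{a-1,k})\bigr).
\end{equation}
By differentiation, and because $H_{a0}$ and $H_{aL}$ both belong to the ground,
\begin{equation}\label{eq:kirch}
(\widehat S\xi)(V_{ak})=c_{ak}-c_{a+1,k}\quad(1\le a<L),\qquad\sum_{k=1}^L\widehat B_{ak}c_{ak}=0\quad(1\le a\le L).
\end{equation}
For $v\in\R^{N_h}$, let $\xi_v$ be the vector of averages of $v$ over the conductors, and set $Zv:=(c_{Lk}(\xi_v))_{k=1}^L$. Since $\widehat B_{Lk}=2$, the map $Z$ does not depend on $B$.

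\begin{lemma}\label{lem:two}
Under Assumption~\ref{ass}, the following hold for each $j$.
\begin{itemize}
\item[(i)] There is $v^*$ with $Z_jv^*=z_j^*$, $|v^*|\lesssim1$ and $|Sv^*|\lesssim\eta^2$.
\item[(ii)] For all $v\in\R^{N_h}$, $\ |\widehat B_jZ_jv|\lesssim\eta^{-1}|Sv|+\eta|v|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\xi(H_{ak})=\sum_{k'\le k}\widehat B_{ak'}z^*_{k'}$ for $0<k<L$, and let $\xi$ vanish on all other conductors, including those of other patterns. Then $c_{ak}=z_k^*$ for $k<L$, and $c_{aL}=z_L^*-(\widehat Bz^*)_a/\widehat B_{aL}$. In particular $c_{Lk}=z_k^*$ for all $k$.

By \eqref{eq:form} and \eqref{eq:kirch}, the entries of $\widehat S\xi$ vanish at the ungrounded wires $H_{ak}$ and are $O(\eta^2)$ at the ungrounded wires $V_{ak}$. The entry at the ground is minus the sum of the others. Hence $|\widehat S\xi|\lesssim\eta^2$. The vector $v^*:=\Phi\xi-\eta S_0^\dagger S_1\Phi\xi$ has conductor averages $\xi$, and
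\[
Sv^*=\eta\,\Phi(\Phi^\top\Phi)^{-1}\widehat S\xi-\eta^2S_1S_0^\dagger S_1\Phi\xi .
\]
This proves (i).

(ii) On the wire nodes, $|v-\Phi\xi_v|\lesssim|S_0v|\lesssim|Sv|+\eta|v|$. Since $\Phi^\top S_0=0$,
\[
\widehat S\xi_v=\eta^{-1}\Phi^\top Sv+\Phi^\top S_1(\Phi\xi_v-v),
\]
and thus $|\widehat S\xi_v|\lesssim\eta^{-1}|Sv|+\eta|v|$. By \eqref{eq:kirch}, $(\widehat BZv)_a=\sum_k\widehat B_{ak}(c_{Lk}-c_{ak})$, and each $c_{ak}-c_{Lk}$ is a sum of at most $L$ entries of $\widehat S\xi_v$.
\end{proof}

Define $\phi_j\in\R^{N_h}$ by $\phi_j^\top v=(Z_jv)_{\ell+1}$.

\begin{proposition}\label{prop:two}
Let $1+\gamma=\eta^{-4}$, $0<\beta\le n^4$, $f=0$ and $y_d=M^{-1}\sum_j\theta_j\phi_j$, where the $\theta_j$ are independent and uniform on $\{1,\dots,n^2\}$. Under Assumption~\ref{ass}, problem \eqref{eq:OC} with the two samples above encodes the matrices $B_j$ with probability at least $1-1/n$.
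\end{proposition}

\begin{proof}
We parametrize the controls by the mean state $v=(\EQ A_i^{-1})Mu$, and note that $|u|\le C|v|$. Write $y_1=v-\Delta$ and $y_2=v+\Delta$. The equation $A_1y_1=A_2y_2$ gives $\Delta=n^{-1}(A_1+A_2)^{-1}Sv$. Up to a constant, the objective is $\frac12|v|_\Hs^2-y_d^\top Mv$, where
\[
|v|_\Hs^2:=|v|_M^2+(1+\gamma)|\Delta|_M^2+\beta|u|_M^2 .
\]
By \eqref{eq:MK},
\begin{equation}\label{eq:H}
|v|+\eta^{-2}|Sv|\ \lesssim\ |v|_\Hs\ \lesssim\ |v|+\eta^{-2}|Sv| .
\end{equation}
The optimal mean state is $\bar y=\Hs^{-1}\sum_j\theta_j\phi_j$. From $|\bar y|_\Hs^2=y_d^\top M\bar y\lesssim|\bar y|_\Hs$ we obtain $|\bar y|\lesssim1$ and $|S\bar y|\lesssim\eta^2$. Lemma~\ref{lem:two}(ii) then gives $|\widehat B_jZ_j\bar y|\lesssim\eta$.

It remains to bound $|\phi_j^\top\bar y|$ from below. The quantity $\phi_j^\top\bar y$ is affine in $\theta_j$, and its slope is
\[
\phi_j^\top\Hs^{-1}\phi_j\ \ge\ \frac{(\phi_j^\top v^*)^2}{|v^*|_\Hs^2}=\frac1{|v^*|_\Hs^2}\ \gtrsim\ 1,
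\]
by Lemma~\ref{lem:two}(i) and \eqref{eq:H}. When the other random integers are fixed, at most one value of $\theta_j$ makes $|\phi_j^\top\bar y|$ smaller than half this slope. Hence $|\phi_j^\top\bar y|\gtrsim1$ for all $j$, with probability at least $1-J/n^2$.

The map $u\mapsto\bar y$ depends on the $B_j$, so we decode from $y_2=K^{-1}Mu$ instead. Write $Z_jy_2=(x_j,\mu_j,\mu_j')$. Since $|y_2-\bar y|\lesssim\eta^2$, \eqref{eq:hom} gives \eqref{eq:enc}, provided $\eta\le\Theta^{-C}$ for a sufficiently large absolute $C$. For larger $\eta$, \eqref{eq:enc} holds trivially with $x_j=0$ and $\mu_j=1$.
\end{proof}

\subsection{Matrices with real entries}

\begin{lemma}\label{lem:bin}
Let $W\in[-1,1]^{2m\times m}$, $P\in\mathbb N$ and $\ell=3m(P+2)$. There is $B\in\{0,1\}^{\ell\times\ell}$, in which each row of $W$ determines one row and all other rows are independent of $W$, with the following properties.
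\begin{itemize}
\item[(i)] If $Wx=0$ and $x_1=1$, there is $x'$ with $|x'|\le2|x|$ and $|Bx'-e_1|\le2m2^{-P}|x|$.
\item[(ii)] A fixed set of $m$ coordinates of any $x'\in\R^\ell$ forms a vector $x$ such that, for all $\mu\in\R$ and with $\delta:=|Bx'-\mu e_1|$,
\[
|x_1-\mu|\le\delta,\qquad|Wx|\le2\ell^2\delta+2m2^{-P}|x| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The unknowns are $x_{kl}^+,x_{kl}^\circ,x_{kl}^-$ for $1\le k\le m$ and $0\le l\le P$, and we set $x_k:=x_{k0}^+$. The first equation is $x_1=1$. It is followed by
\[
x_{kl}^++x_{kl}^-=0,\qquad x_{kl}^\circ+x_{kl}^-=0,\qquad x_{kl}^++x_{kl}^\circ+x_{k,l-1}^-=0,
\]
the last one for $l\ge1$ only. Next, truncate $|W_{ak}|$ to $\sum_{l=0}^Pw_{akl}2^{-l}$ with binary digits $w_{akl}$. For $a=1,\dots,2m$, in this order, append the equation $\sum_{k,l}w_{akl}x_{kl}^\pm=0$, where the superscript is the sign of $W_{ak}$. Finally, pad with zero rows and columns.

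The truncation changes $W$ by at most $2m2^{-P}$ in norm. For (i), take $x_{kl}^+=x_{kl}^\circ=-x_{kl}^-=2^{-l}x_k$. For (ii), the displayed equations give $|2x_{kl}^+-x_{k,l-1}^+|\le4\delta$, and by induction $|x_{kl}^\pm\mp2^{-l}x_k|\le5\delta$. Each row of the truncated matrix therefore has residual at most $\delta+5m(P+1)\delta\le2\ell\delta$.
\end{proof}

\begin{theorem}[Simulation of dense systems]\label{thm:sim}
There is an absolute constant $q$ such that the following holds for each of {\rm(F1)}, {\rm(F2)} and {\rm(F3)}. Let $\Theta\ge n^4$ and $n\ge qm\log\Theta$. To any $W_1,\dots,W_J\in[-1,1]^{2m\times m}$ one can assign a $\Theta^q$-admissible instance of the family with these properties.
\begin{itemize}
\item[(i)] The samples on $D^-$ depend only on the first $m$ rows of the $W_j$, and those on $D^+$ only on the last $m$ rows. The data and the parameters do not depend on the $W_j$.
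\item[(ii)] There is an affine map $\D$, independent of the $W_j$ and with linear part of norm at most $\Theta^q$, for which the following holds. If each $W_j$ has a null vector with first entry $1$ and norm at most $\Theta$, then $\D$ sends every vector within $\Theta^{-q}$ of the solution to $(\tilde x_1,\dots,\tilde x_J)\in(\R^m)^J$ with
\[
|\tilde x_j|\ge1,\qquad|W_j\tilde x_j|\le\Theta^{-1}|\tilde x_j| .
\]
\end{itemize}
For {\rm(F3)} the target $y_d$ is random, and the conclusion of {\rm(ii)} holds with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Take $\eta=\Theta^{-p}$ and $P=\lceil\log_2(2m\Theta\eta^{-2})\rceil$, and let $B_j$ be given by Lemma~\ref{lem:bin}. Then $\ell\le Cpm\log\Theta$. If $q$ is large in terms of $p$, we have $n\ge12\ell+40$, and the instances of Propositions~\ref{prop:three} and~\ref{prop:two}, with the parameters of the respective family, are $\Theta^q$-admissible.

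In both constructions, the rows of $B$ affect disjoint horizontal bands of cells, in increasing order. The patterns have side less than $n/2-1$. We can therefore place them in the interior of $D$ so that the interface separates the bands coming from rows $m$ and $m+1$ of the $W_j$. This proves (i).

Under the hypothesis of (ii), Assumption~\ref{ass} holds by Lemma~\ref{lem:bin}(i), and so does \eqref{eq:enc}. An error of $\Theta^{-q}\le\eta$ in the solution changes the pairs in \eqref{eq:enc} by $\lesssim\eta$, so \eqref{eq:enc} persists if $p$ is large. For large $p$, Lemma~\ref{lem:bin}(ii) then yields vectors with $|\tilde x_j|\gtrsim1$ and $|W_j\tilde x_j|\lesssim\eta|\tilde x_j|$. The hidden exponents do not depend on $p$. We fix $p$ so that the last bound is at most $\Theta^{-1}|\tilde x_j|$, multiply the map by a fixed power of $\Theta$ to obtain $|\tilde x_j|\ge1$, and then fix $q$.
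\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Running time}

\begin{theorem}[Reduction from dense systems]\label{thm:time}
Let $d=2$ and $s\ge1$. Suppose that the $\Lambda$-admissible instances of one of {\rm(F1)}--{\rm(F3)} can be solved in time $N_h^s(\log\Lambda)^{O(1)}$. Then every system $Fx=b$ of order $m$, with entries in $[-1,1]$ and $\max\{2,m,\|F^{-1}\|\}\le R$, can be solved with error $1/R$ by a randomized algorithm in time $m^{2s}(\log R)^{O(1)}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} to $W=(-b\ \ F)$, padded with zero rows. Take $\Theta=R^C$ with $C$ large, and let $n$ be the smallest even integer with $n\ge q(m+1)\log\Theta$. Then $N_h=O(m^2\log^2R)$, and the instance can be written down in nearly linear time. Evaluating $\D$ requires at most two solves with a stiffness matrix, which also take nearly linear time \cite{ST}.

We obtain a nonzero vector $(\mu,x)$ with $|x-\mu F^{-1}b|\le2R\Theta^{-1}|(\mu,x)|$, where the factor $2$ allows for the inexact solves. Since $|F^{-1}b|\le R^2$, it follows that $|(\mu,x)|\le4R^2|\mu|$. Hence $|x/\mu-F^{-1}b|\le8R^3/\Theta\le1/R$.
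\end{proof}

For fixed $N$, nested dissection solves the planar problems in $N_h^{\omega/2+o(1)}$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication \cite{LRT}. Any smaller exponent $s$ would give a dense solver faster than $m^\omega$. See \cite{BV} for conditional evidence against such solvers.

\subsection{Intersecting two subspaces}

Let $m=2k+1$. For $j=1,\dots,J$, independently, draw $z_j$ uniformly from the unit sphere of $\R^m$. Given $z_j$, draw two independent uniform subspaces $E_j^-,E_j^+$ of dimension $k+1$ that contain $z_j$. Processor $\pm$ receives $E^\pm=(E_j^\pm)_j$. Let $\sigma$ be the law of $z=(z_j)_j$, and let $\nu$ be the common law of $E^-$ and $E^+$.

We use the Busemann--Straus--Grinberg inequality \cite{BS,Gr}, in the form given in \cite{Ga}. If $\mathcal K\subset\R^m$ is a bounded Borel set, $E$ is a uniform subspace of dimension $l$ with $1\le l<m$, and $\omega_l$ is the volume of the unit ball of $\R^l$, then
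\begin{equation}\label{eq:BSG}
\E\Bigl[\bigl(\operatorname{vol}_l(\mathcal K\cap E)/\omega_l\bigr)^m\Bigr]\le\bigl(\operatorname{vol}_m(\mathcal K)/\omega_m\bigr)^l .
\end{equation}

\begin{lemma}\label{lem:radon}
Let $\nu(\U)>0$ and $\rho_\U(z):=\PP(E^-\in\U\mid z)/\nu(\U)$. Then $\int\rho_\U^{m/k}\,d\sigma\le\nu(\U)^{-1/k}$.
\end{lemma}

\begin{proof}
Let $\mathcal R\varphi(E):=\E[\varphi(z)\mid E^-=E]$. For $J=1$, this is the average of $\varphi$ over the unit sphere of $E$. For bounded $\varphi\ge0$, apply \eqref{eq:BSG} with $l=k+1$ to the star-shaped set with radial function $\varphi^{1/l}$. In polar coordinates it reads
\[
\|\mathcal R\varphi\|_{L^m(\nu)}\le\|\varphi\|_{L^{m/(k+1)}(\sigma)} .
\]
Since $m/(k+1)\le m$, Minkowski's integral inequality extends this bound to the $J$-fold tensor product. By H\"older's inequality,
\[
\int\rho_\U\,\varphi\,d\sigma=\frac1{\nu(\U)}\int_\U\mathcal R\varphi\,d\nu\le\nu(\U)^{-1/m}\|\varphi\|_{L^{m/(k+1)}(\sigma)} .
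\]
The exponent conjugate to $m/(k+1)$ is $m/k$, and the claim follows by duality.
\end{proof}

\begin{lemma}\label{lem:cc}
Let $m$ be sufficiently large. Consider a protocol with at most $\rr$ messages and $\bb$ bits, whose transcript and shared randomness determine unit vectors $\hat z_j$. If, with probability at least $1/2$, $|\hat z_j^\top z_j|\ge1/2$ for all $j$, then $\rr\bb\ge cJm^2$.
\end{lemma}

\begin{proof}
By averaging, we may fix the shared randomness. For fixed $\hat z$, the standard bound for spherical caps shows that the successful $z$ form a set of $\sigma$-measure at most $(2e^{-m/8})^J\le e^{-Jm/10}$. There are at most $2^\bb$ transcripts, so $\bb\ge cJm$. This proves the claim when $\rr>k$. From now on let $\rr\le k$.

Let $\Pi_i$ be the transcript of the first $i$ messages. The inputs that produce a value $\pi$ form a rectangle $\U_\pi^-\times\U_\pi^+$. We discard the rectangles with a $\nu$-null side, which occur with probability zero, and write $\rho_\pi^\pm:=\rho_{\U_\pi^\pm}$. Since $E^-$ and $E^+$ are independent given $z$, the law $\PP_i$ of $(\Pi_i,z)$ has density $\rho_\pi^-(z)\rho_\pi^+(z)$ with respect to the probability measure
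\[
\QQ_i(\pi,dz):=\nu(\U_\pi^-)\,\nu(\U_\pi^+)\,\sigma(dz).
\]
With $\alpha_i^\pm:=\E\log\rho_{\Pi_i}^\pm(z)$, we thus have $\KL(\PP_i\|\QQ_i)=\alpha_i^-+\alpha_i^+$.

By Lemma~\ref{lem:radon}, the function $(\rho_\pi^-)^{m/k}\,\nu(\U_\pi^-)^{1/k}/(\rho_\pi^-\rho_\pi^+)$ has $\PP_i$-expectation at most one. Jensen's inequality gives
\[
(k+1)\,\alpha_i^-\le k\,\alpha_i^++\E\log\frac1{\nu(\U_{\Pi_i}^-)} .
\]
The last term is at most $-\E\log\bigl(\nu(\U_{\Pi_i}^-)\nu(\U_{\Pi_i}^+)\bigr)$. This is the entropy of $\Pi_i$ plus the relative entropy of the $\pi$-marginals of $\PP_i$ and $\QQ_i$, and so it is at most $\bb+\alpha_i^-+\alpha_i^+$. The same argument applies with the signs exchanged. Therefore
\begin{equation}\label{eq:rec}
\alpha_i^\pm\le\Bigl(1+\frac1k\Bigr)\alpha_i^\mp+\frac\bb k .
\end{equation}

A message does not change the receiver's side of the rectangle, so it leaves the receiver's $\alpha$ unchanged. The sender's $\alpha$ is then controlled by \eqref{eq:rec}. Starting from $\alpha_0^\pm=0$, induction gives
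\[
\max\{\alpha_\rr^-,\alpha_\rr^+\}\le\frac\bb k\sum_{i=0}^{\rr-1}\Bigl(1+\frac1k\Bigr)^i\le\frac{e\,\rr\bb}k .
\]
On the other hand, the event of success has probability at least $1/2$ under $\PP_\rr$. Under $\QQ_\rr$ the transcript and $z$ are independent, so its probability is at most $e^{-Jm/10}$. The data processing inequality gives $\alpha_\rr^-+\alpha_\rr^+\ge Jm/20-\log2$. Combining the two bounds proves the lemma.
\end{proof}

\subsection{Communication and iteration counts}

\begin{theorem}[No scalable solver]\label{thm:main}
Let $d\in\{2,3\}$, let $n=1/h$ be even and sufficiently large, and let $\Lambda\ge n^{7q}$, with $q$ as in Theorem~\ref{thm:sim}. Every $(\rr,\bb)$-solver for any one of {\rm(F1)}, {\rm(F2)}, {\rm(F3)} satisfies
\[
\rr\,(\bb+n^{d-1})\ \ge\ c\,\frac{n^d}{\log^2n} .
\]
\end{theorem}

\begin{proof}
Let $\Theta=n^7$, and let $m=2k+1$ be the largest odd integer with $qm\log\Theta\le n$. For the random subspaces above, set
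\[
W_j:=\begin{pmatrix}I-P_{E_j^-}\\[2pt]I-P_{E_j^+}\end{pmatrix}\in[-1,1]^{2m\times m},
\]
so that $W_jz_j=0$. We claim that, with probability at least $1-3/n$, for all $j$,
\begin{equation}\label{eq:good}
|e_1^\top z_j|\ge\Theta^{-1},\qquad\dist(x,\R z_j)\le3n^6|W_jx|\quad\text{for all }x\in\R^m .
\end{equation}
For one $j$, the first inequality fails with probability at most $\sqrt m/\Theta\le n^{-2}$.

For the second, let $\vartheta$ be the smallest angle between the spaces $E_j^\pm\cap z_j^\perp$. If $x\perp z_j$, then $|P_{E_j^-}x|\sin\vartheta\le2|W_jx|$, and hence $|x|\le3|W_jx|/\sin\vartheta$. The two spaces are independent uniform $k$-dimensional subspaces of $z_j^\perp\cong\R^{2k}$. Represent one as a coordinate subspace and the other as the range of a standard Gaussian $2k\times k$ matrix $\Gamma$. Then $\sin\vartheta\ge s_{\min}(\Gamma')/\|\Gamma\|$, where $s_{\min}(\Gamma')$ is the least singular value of a $k\times k$ block $\Gamma'$ of $\Gamma$. By Markov's inequality, $\PP(\|\Gamma\|\ge n^2)\le2k^2/n^4\le n^{-2}$. Moreover, $\sqrt k\,s_{\min}(\Gamma')$ is at least the smallest distance of a column of $\Gamma'$ from the span of the others, and each such distance is the modulus of a standard normal variable. Thus $\PP(s_{\min}(\Gamma')\le n^{-4})\le k^{3/2}n^{-4}\le n^{-2}$. A union bound over the $J\le n$ indices proves the claim.

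By Theorem~\ref{thm:sim}(i), the processors can form their halves of the instance assigned to $W_1,\dots,W_J$ without communicating. For (F3) they draw $y_d$ from the shared randomness. They run the solver. Each then applies the linear part of $\D$ to its own part of the output and sends the result, rounded with Euclidean error at most $1/n$. If the solver has succeeded, these vectors have norm at most $n^C$. Two messages of $O(Jm\log n)=O(n^{d-1})$ bits therefore suffice, an arbitrary value being sent in case of overflow.

With probability at least $2/3-4/n\ge1/2$, the solver succeeds and both \eqref{eq:good} and the conclusion of Theorem~\ref{thm:sim}(ii) hold. In that case $|\tilde x_j|\ge1$ and $\dist(\tilde x_j,\R z_j)\le3|\tilde x_j|/n$, and the transcript determines $\tilde x_j$ within $2/n$. Normalizing gives unit vectors with $|\hat z_j^\top z_j|\ge1/2$. Lemma~\ref{lem:cc} now yields
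\[
(\rr+2)(\bb+Cn^{d-1})\ge cJm^2\ge c\,n^d/\log^2n. \qedhere
\]
\end{proof}

By Theorem~\ref{thm:upper}, this bound is sharp up to logarithms when $\Lambda$ is polynomial in $n$ and $\rr\ge2$ is polylogarithmic.

\begin{corollary}[Iteration counts]\label{cor:it}
Let $\Lambda=n^{7q}$ and fix $a\ge0$. Suppose that an iterative method solves one of {\rm(F1)}--{\rm(F3)}, and that its setup and each of its steps use at most $\log^a\Lambda$ messages and $n^{d-1}\log^a\Lambda$ bits. Then, for large $n$, its worst-case number of steps is at least $c_a\,n^{1/2}/\log^{a+1}n$, where $c_a>0$ depends only on $a$.
\end{corollary}

\begin{proof}
With $N_{\rm it}$ steps, we have $\rr\le(N_{\rm it}+1)\log^a\Lambda$ and $\bb\le(N_{\rm it}+1)n^{d-1}\log^a\Lambda$. Insert these bounds in Theorem~\ref{thm:main}.
\end{proof}

Since $\chi,\gamma\le n^{7q}$, the number of steps on these instances is at least a fixed positive power of the contrast in (F1) and (F2), and of the variance penalty in (F3).

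The hypothesis of the corollary is broad. By the proof of Theorem~\ref{thm:upper}, a step may contain polylogarithmically many accurate solves with $A_i$, $M$, $\EQ A_i+\beta^{-1/2}M$, or any other scalar reaction--diffusion matrix with locally known coefficients in $[\Lambda^{-C},\Lambda^C]$. It may also contain as many inner products and products with these matrices, carried out with polylogarithmically many digits. The practical preconditioners of \cite{NV} are built from such operations, so no recombination of them is robust for all samples.

\section{Conclusion}

For unrestricted samples, the reduced system of \cite{NV} has a scalable solver for $N\le2$ and has none for $N=3$. The mean-variance control problem has one for $N=1$ and has none for $N=2$. Without a variance penalty it has none for $N=3$. In each negative case the cause is the same: the coupling through a common control lets a few scalar diffusion equations express an arbitrary dense linear system.

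These are worst-case results. The hard samples vary on the scale of the mesh, the contrast or the variance penalty is a large power of $1/h$, and we have not optimized that power. The theorems do not exclude efficient methods for bounded contrast and bounded $\gamma$, or for typical samples of a fixed smooth random field. They show that a robustness proof for such methods has to use an assumption of this kind. We leave open the case $N=2$, $\gamma=0$, and whether the exponent $1/2$ in Corollary~\ref{cor:it} can be raised to $1$.

\end{document}
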